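# A random Schwarz lantern for the surface area of the α-shape

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $S\subset\mathbb R^d$ be a compact set satisfying the inside and outside $r$-rolling conditions, let $0<\alpha<r$, and draw an iid sample from a density bounded from below on $S$. Aaron, Cholaquidis and Fraiman proved, for $C^3$ boundaries, that the surface area of the $\alpha$-convex hull of the sample converges to that of $S$. We show that for $d\ge3$ this theorem does not extend to the $\alpha$-shape, the polyhedral counterpart of the hull. There is such a density, depending on $\alpha$ and lying in $L^p$ for all $p<4/3$, for which the area of the $\alpha$-shape tends to infinity almost surely.

For $d=3$ the exponent $4/3$ is sharp, and we find the worst-case rate of this estimator over large $L^p$ balls, up to a logarithmic factor at $p=2$. In every dimension $d\ge3$, a density in $L^p$ with $p>5/3$ gives consistency. Averaging over $\alpha$ removes the obstruction for all finite sets in general position that become dense in $S$.

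## 1 Introduction

The surface area of an unknown set is often estimated by that of a set built from a sample. Without convexity, two standard choices are the $\alpha$-convex hull, which is bounded by pieces of spheres, and the $\alpha$-shape, which is a polyhedron (Edelsbrunner, Kirkpatrick and Seidel (1983); Edelsbrunner and Mücke (1994)). In the plane both work. Cuevas, Fraiman and Pateiro-López (2012) proved consistency for the hull. Arias-Castro and Rodríguez-Casal (2017) obtained the rate $(\ln n/n)^{2/3}$ for the $\alpha$-shape of a uniform sample, under rolling conditions.

Aaron, Cholaquidis and Fraiman (2020, Theorem 2) treated the hull in every dimension. They assume rolling conditions, a $C^3$ boundary, and only a lower bound on the density. Their rate is $(\ln n/n)^{1/(d+1)}$, improved to $(\ln n/n)^{2/(d+1)}$ in a revised version. The area of the hull is hard to compute, so they approximate it by Crofton's formula and Monte Carlo integration. The natural improvement would be to use the $\alpha$-shape, whose area is a finite sum of determinants. Section 6.3 of their revised version leaves open whether this is possible for $d>2$.

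Our purpose is to find how far their theorem can be carried in this direction. We assume throughout the rolling conditions with radius $r>\alpha$ and a density bounded from below.

Under these hypotheses alone, the extension is false for every $d\ge3$: the area can diverge almost surely (Theorem 1). What decides the matter is the integrability of the density. For $d=3$, consistency holds for all densities in $L^p$ exactly when $p\ge4/3$, and the worst-case rate has a second transition at $p=2$ (Theorem 2). For all $d\ge3$ we find the exact effect of an upper bound on the density, and we prove consistency for $p>5/3$ (Theorem 3). We do not decide consistency for $d\ge4$ and $4/3\le p\le5/3$. Our lower bounds concern the $\alpha$-shape, not arbitrary estimators.

The example is tuned to $\alpha$, and it has to be. For any finite subset in general position within Hausdorff distance $\varepsilon$ of $S$, the error integrated over $\alpha$ is $O(\varepsilon)$ (Theorem 4).

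Several ideas come from earlier work. The deterministic model is the lantern of Schwarz (1890), and the role of normals in the convergence of areas is studied by Morvan and Thibert (2004). Lemma 2 is a local form of an argument of Rodríguez-Casal (2007). Lemma 3 uses the decomposition of a union of balls into joins, due to Edelsbrunner (1995). Bounding random faces by showing that they are seldom close to their neighbours is familiar from smoothed analysis (Spielman and Teng (2004); Bach and Huiberts (2025)).

Section 2 fixes the notation. Section 3 defines the estimator and describes the example informally. The results are stated in Section 4 and proved in the Appendix.

## 2 Some preliminaries

We write $B(x,a)$ and $\mathring B(x,a)$ for the closed and open balls, $|\cdot|_k$ for $k$-dimensional Hausdorff measure, and $d_H$ for the Hausdorff distance. For a $k$-simplex $\sigma$, we write $|\sigma|=|\sigma|_k$, and $R_\sigma$ is its circumradius within its affine hull.

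**Definition 1.** A non-empty compact set $S\subset\mathbb R^d$ satisfies the *inside and outside $r$-rolling conditions* if each $z\in\partial S$ has a unit vector $\nu(z)$ with $\mathring B(z-r\nu(z),r)\subset S$ and $\mathring B(z+r\nu(z),r)\subset S^c$.

From now on $S$ is such a set. Let $\rho$ be the signed distance to $\partial S$, negative inside, and let $\pi$ be the nearest point projection onto $\partial S$. We use the following standard facts (Federer (1959), Theorem 4.8; Walther (1999), Theorem 1). The boundary is a $C^1$ hypersurface with Lipschitz normal $\nu$. For $r'<r$, the map $(z,u)\mapsto z+u\nu(z)$ is bi-Lipschitz from $\partial S\times[-r',r']$ onto $\{|\rho|\le r'\}$, and there $\nabla\rho=\nu\circ\pi$.

**Definition 2.** Fix $0<f_0<1/|S|_d$. A probability density $f$ is *admissible* if it vanishes outside $S$ and $f\ge f_0$ on $S$.

A finite set $\mathcal X$ is in *general position* if no $d+1$ of its points lie in a hyperplane and no $d+2$ lie on a sphere. A ball is *empty* if its interior misses $\mathcal X$.

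## 3 The α-shape and the lantern

**Definition 3.** A $(d-1)$-simplex with vertices in $\mathcal X$ is an *exposed facet* if its vertices lie on the boundary of an empty ball of radius $\alpha$. The surface area $A_\alpha(\mathcal X)$ of the $\alpha$-shape is the sum of $|F|$ over the exposed facets $F$.

For an iid sample $\mathcal X_n=\{X_1,\dots,X_n\}$ with density $f$, put
$$h=n^{-1/(d+1)},\qquad \mathcal R_n(f)=\mathbb E\min\big\{1,\ \big|A_\alpha(\mathcal X_n)-|\partial S|_{d-1}\big|\big\}.$$

Here is the heuristic behind the exponent $4/3$, for $d=3$. Empty balls cut caps of width $h$ and depth $h^2$ from $S$. Move such a ball sideways in steps of length $\beta$, and at each step place three points on a great circle transverse to the motion. They form a triangle of length $h$ that sags by $h^2$. When $\beta\approx h^2$, these steep triangles add a fixed amount of area.

For the balls to remain empty, each point must lie in a box of size $h\times\beta\times\beta^2$. Giving each box probability $1/n$ produces a density of order $h^{-3}$ on a set of volume $h^4$. Its contribution to $\int f^p$ is $h^{4-3p}$.

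## 4 Main results

In this section $S$ satisfies Definition 1 and $0<\alpha<r$. Suprema are over admissible densities. Constants may depend on $S,r,\alpha,f_0$, and on $p,L,\alpha_1,\alpha_2$ where these occur. The proofs are deferred to the Appendix.

**Theorem 1.** *Let $d\ge3$. There is an admissible density $f$, depending on $\alpha$, such that*
$$A_\alpha(\mathcal X_n)\to\infty\quad\text{almost surely}.$$
*It belongs to $L^p$ for every $1\le p<4/3$, and it is bounded outside every neighbourhood of one point of $\partial S$.*

To quantify the effect of integrability, define
$$\gamma(p)=\begin{cases}0,&1\le p\le 4/3,\\[2pt] (3p-4)/p,&4/3\le p\le2,\\[2pt] 2(3p-4)/(3p-2),&2\le p<\infty.\end{cases}$$

**Theorem 2.** *Let $1\le p<\infty$ and let $L$ be a sufficiently large constant.*

1. *If $d\ge3$, then $\sup_{\|f\|_p\le L}\mathcal R_n(f)\ge C^{-1}n^{-\gamma(p)/(d+1)}$ for large $n$.*
2. *If $d=3$ and $p\ne2$, then $\sup_{\|f\|_p\le L}\mathcal R_n(f)\le Cn^{-\gamma(p)/4}$ for large $n$. For $p=2$ this holds with an extra factor $\sqrt{\ln n}$.*
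3. *If $d=3$, then $\mathcal R_n(f)\to0$ for every admissible $f\in L^{4/3}$.*

Thus, at the critical exponent in dimension three, the estimator is consistent but not uniformly consistent. The next result shows that, among densities with a given upper bound, the lantern gives the worst order of error in every dimension $d\ge3$.

**Theorem 3.** *Let $d\ge3$.*

1. *There are $C,M_0,n_0$ such that, for all $M\ge M_0$ and $n\ge n_0$,*
$$C^{-1}\min\{1,M^{2/3}n^{-2/(d+1)}\}\le\sup_{f\le M}\mathcal R_n(f)\le C\min\{1,M^{2/3}n^{-2/(d+1)}\}.$$
2. *If $f$ is admissible and $f\in L^p$ for some $p>5/3$, then $\mathcal R_n(f)\to0$.*

The last result needs no randomness. Define the *depth* of a ball $B(c,a)$ as $a-d(c,S)$.

**Theorem 4.** *Let $d\ge2$ and $0<\alpha_1<\alpha_2<r$, and let $\varepsilon$ be small enough. Let $\mathcal X\subset S$ be finite and in general position. Suppose that every empty ball of radius at least $\alpha_1$ has depth at most $\varepsilon$, as is the case when $d_H(\mathcal X,S)\le\varepsilon$. Then*
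$$\int_{\alpha_1}^{\alpha_2}\big|A_\alpha(\mathcal X)-|\partial S|_{d-1}\big|\,d\alpha\le C\varepsilon .$$

**Remark 1.** The mean of the step function $\alpha\mapsto A_\alpha(\mathcal X)$ over $[\alpha_1,\alpha_2]$ therefore has error $O(\varepsilon)$. It needs no Monte Carlo step and no knowledge of $\varepsilon$. By Lemma 2, applied with radius $\alpha_1$, its error is almost surely $O((\ln n/n)^{2/(d+1)})$ for every admissible density. For comparison, Theorem 1 of Aaron et al. (2020) gives $O(\sqrt\varepsilon)$ under an additional regularity condition. Their revised version reaches $O(\varepsilon)$ under a further condition, and Cohen-Steiner and Commaret (2024) obtain linear rates with persistent homology.

## 5 Appendix

We rescale so that $\alpha=1<r$. We write $a\lesssim b$ for $a\le Cb$, and we always take $n$ large. The geometric constants are uniform for $\alpha$ in compact subsets of $(0,r)$. Point sets are in general position and span no simplex of circumradius exactly $1$. For samples this holds almost surely.

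### 5.1 Some useful lemmas

For a unit ball $B(c,1)$ meeting $S$, let $t(c)$ be the square root of its depth.

**Lemma 1.** *There is $t_0>0$ such that, if $t=t(c)\le t_0$, every $y\in\operatorname{conv}(B(c,1)\cap S)$ satisfies*
$$|y-\pi(c)|\lesssim t,\qquad|\rho(y)|\lesssim t^2,\qquad|\nabla\rho(y)-(c-y)|\lesssim t .$$

*Proof.* Take $\pi(c)=0$ and $c=(1-t^2)e_d$. A point $x\in B(c,1)\cap S$ satisfies $x_d\ge-t^2$ and $|x|^2\le2(1-t^2)x_d+2t^2$. The outside rolling condition gives $2rx_d\le|x|^2$. As $r>1$, we get $|x|\lesssim t$ and $|x_d|\lesssim t^2$. These bounds pass to the convex hull, and the claims follow because $\nabla\rho$ is Lipschitz. ∎

We take $t_0$ as small as needed and fix a cutoff $\bar t\le t_0$. A *centre* is a point $c$ such that $B(c,1)$ is empty, meets $S$, and has $t(c)\le\bar t$.

For a $k$-simplex $\sigma$ with vertices in $\mathcal X$, $k\le d-1$, let $\sigma^*$ be the set of centres at distance $1$ from all its vertices. If non-empty, it lies in a sphere of dimension $d-1-k$ and radius $\lambda_\sigma=(1-R_\sigma^2)^{1/2}$, orthogonal to $\sigma$. Integrals over $\sigma^*$ use Hausdorff measure of that dimension.

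A *pair* $(F,c)$ consists of a $(d-1)$-simplex $F$ and a point $c\in F^*$. Its normal $n_F$ is the unit normal of $F$ pointing to the side of $c$, and its *weight* is $|F|R_F^2$. Put
$$\Xi=\sum_{(F,c)}|F|R_F^2,\qquad T(z)=\sup\{t(c):c\text{ a centre},\ |\pi(c)-z|\le C_0t(c)\},\qquad \mathcal E_j=\int_{\partial S}T^j,$$
with $\sup\emptyset=0$ and $\mathcal E_0=|\partial S|_{d-1}$. By Lemma 1 and the Lipschitz property of $\pi$, we can fix $C_0$ so that, for every centre $c$,
$$t(c)\le T(\pi(w))\quad\text{for all }w\in\operatorname{conv}\big(\{c\}\cup(B(c,1)\cap S)\big).\tag{1}$$

For samples we use $\bar t=\bar h=(C_1\ln n/n)^{1/(d+1)}$, with $C_1$ large. Let $\Omega$ be the event that all empty unit balls have depth at most $\bar t^{\,2}$.

**Lemma 2.** *Uniformly over admissible densities and sample sizes between $n-d$ and $n$, we have $\mathbb P(\Omega^c)\lesssim n^{-2}$, and $\mathbb E\,\mathcal E_j\lesssim h^j$ for each $j\ge0$.*

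*Proof.* For $z'\in\partial S$, $s\le t_0$ and a small constant $\kappa$, consider
$$\{\zeta-u\nu(\zeta):\ \zeta\in\partial S,\ |\zeta-z'|\le\kappa s,\ 0<u<s^2/4\}.$$
This set has volume $\gtrsim s^{d+1}$, so it misses the sample with probability at most $\exp(-ns^{d+1}/C)$. It lies in $\mathring B(c,1)$ if $s\le t(c)\le t_0$ and $|\pi(c)-z'|\le\kappa s$, because then $|\zeta-c|\le1-s^2+C\kappa^2s^2$.

A $\kappa s$-net of $\partial S\cap B(z,2C_0s)$ has bounded size. Hence $\mathbb P(s<T(z)\le2s)\lesssim\exp(-ns^{d+1}/C)$. Summing over dyadic $s\ge h$ gives the moment bound.

A $\kappa\bar h$-net of $\partial S$ similarly excludes depths in $(\bar h^2,t_0^2]$, outside an event of probability $O(n^{-2})$. A larger depth forces $d_H(\mathcal X,S)\ge t_0^2$, which has exponentially small probability. ∎

**Lemma 3.** *For $0\le k\le d-1$ and $j\ge0$,*
$$\sum_{\dim\sigma=k}\lambda_\sigma|\sigma|\int_{\sigma^*}t(c)^j\,dc\lesssim\mathcal E_j .$$

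*Proof.* Consider $w=\tau y+(1-\tau)c$, with $y\in\sigma$, $c\in\sigma^*$ and $0<\tau<1$. For any other centre $c'$, the vertices of $\sigma$ lie in the closed half-space of points at least as close to $c$ as to $c'$. Hence $w$ is strictly closer to $c$, so $w$ determines $c$. By general position, almost every $c\in\sigma^*$ determines $\sigma$.

The sets swept by $w$ are therefore disjoint up to null sets. Their volume element is $\lambda_\sigma\tau^k(1-\tau)^{d-1-k}\,dy\,dc\,d\tau$. Now integrate (1). ∎

**Lemma 4.** *On $\Omega$,*
$$C^{-1}\Xi-C\mathcal E_2\le A_1(\mathcal X)-|\partial S|_{d-1}\le C(\Xi+\mathcal E_2).$$

*Proof.* Let $K$ be the union of the Delaunay $d$-simplices of circumradius less than $1$. Along the Voronoi edge dual to a facet $F$, the distance to $\mathcal X$ is $(R_F^2+u^2)^{1/2}$, where $u$ is the signed distance to $\operatorname{aff}F$. Thus $F\subset\partial K$ exactly when this function takes the value $1$ once on the edge. In that case $n_F$ is the outer normal of $K$. Every other exposed facet has two centres. By Lemma 1 their distance $2\lambda_F$ is $O(t_0)$, so $R_F^2\ge1/2$.

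We first bound $|S\triangle K|_d$. A point outside $K\cup\mathcal X$ lies in an empty open ball of radius at least $1$, hence in an empty open unit ball. Therefore $K\supset\{\rho<-\bar t^{\,2}\}$. Also $K\subset\{\rho<1\}$, since every point of a simplex is within the circumradius of some vertex.

So, starting at $z+u\nu(z)\in S\triangle K$ and moving along the normal away from $\partial S$, we meet $\partial K$. Lemma 1 and (1) then give $|u|\lesssim T(z)^2$. Hence $|S\triangle K|_d\lesssim\mathcal E_2$.

Apply the divergence theorem on $S$ and on $K$ to a fixed Lipschitz field equal to $\nabla\rho$ on $\{|\rho|\le1/4\}$. This gives
$$|\partial S|_{d-1}=\sum_{F\subset\partial K}\int_F\langle\nabla\rho,n_F\rangle+O(\mathcal E_2).$$
For a vertex $x$ of $F$,
$$R_F^2\le|n_F-(c-x)|^2=2(1-\lambda_F)\le2R_F^2.\tag{2}$$
By Lemma 1, the function $1-\langle\nabla\rho,n_F\rangle=\frac12|\nabla\rho-n_F|^2$ therefore lies between $R_F^2/4-Ct(c)^2$ and $2R_F^2+Ct(c)^2$ on $F$. Finally, $1\le\lambda_F+R_F^2$, so Lemma 3 gives $\sum|F|t(c)^2\le C\mathcal E_2+t_0^2\,\Xi$. The last term is absorbed when $t_0$ is small. ∎

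Lemmas 2 and 4, with Markov's inequality, reduce the problem to the study of $\Xi$:
$$\mathcal R_n(f)\lesssim\mathbb E\min\{1,\Xi\}+h^2,\tag{3}$$
$$\mathcal R_n(f)\gtrsim u\quad\text{if }\ \mathbb P(\Xi\ge u)\ge\tfrac12\ \text{ and }\ C_2h^2\le u\le1,\tag{4}$$
where $C_2$ is a large constant.

The next lemma describes the insertion of a point. If $x$ is added to $\mathcal X$, then $\operatorname{conv}(\sigma,x)^*=\sigma^*\cap\partial B(x,1)$.

**Lemma 5.** *Let $\sigma$ be a $(k-1)$-simplex, $1\le k\le d-1$, and put $m=d-k$. Let $\xi(x,c)$ be the distance from $x$ to $\operatorname{aff}(\sigma\cup\{c\})$. For non-negative measurable functions $\psi,b$ on $\sigma^*$,*
$$\int_S\int_{\sigma^*\cap\partial B(x,1)}\psi(c)\mathbf 1\{\xi(x,c)\le b(c)\}\,dc\,dx\lesssim\int_{\sigma^*}\psi\,b^{m+1}t^{k-1}\,dc .$$

*Proof.* The tangent space of $\sigma^*$ at $c$ is the $m$-dimensional orthogonal complement of $\operatorname{aff}(\sigma\cup\{c\})$. So, where $|x-c|=1$, the gradient of $|x-c|$ has norm $1$ in $x$, and norm $\xi$ in $c$ along $\sigma^*$. By the coarea formula for the two projections of $\{(x,c):|x-c|=1\}$, the left side equals
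$$\int_{\sigma^*}\psi(c)\int_{S\cap\partial B(c,1)}\xi\,\mathbf 1\{\xi\le b\}\,dx\,dc .$$
The inner integral is over part of a cap of diameter $O(t)$ about a vertex of $\sigma$. Project this cap onto its tangent hyperplane at that vertex. The condition $\xi\le b$ confines $m$ coordinates to a ball of radius $b$, so it defines a set of area $\lesssim b^mt^{k-1}$. ∎

### 5.2 Proof of Theorem 1 and of the lower bounds

**Sketch of the proof.** We build a row of groups, each made of $d$ small boxes. One point from each box of a group spans a facet of large weight, exposed by a ball that avoids all the other groups. By Lemma 4, the remaining facets need not be identified.

#### 5.2.1 The lantern

Let $d\ge3$, let $\kappa$ be a small constant depending on $d$, and take
$$h\le\eta\le1,\qquad h^{5/2}\le\beta\le\kappa h,\qquad b=\eta\beta,\qquad\delta=\eta\beta^2.$$
Write $x=(\zeta,y,s)\in\mathbb R^{d-2}\times\mathbb R\times\mathbb R$, and put $c_0=(0,0,1)$ and $P(x)=|x-c_0|^2-1$.

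Let $\zeta_1,\dots,\zeta_{d-1}$ be the vertices of a regular simplex inscribed in the unit sphere of $\mathbb R^{d-2}$. Put $y_1=\dots=y_{d-1}=0$ and $(\zeta_d,y_d)=(0,1)$. Define the boxes
$$Q_i=\{x:\ |\zeta/h-\zeta_i|\le\kappa,\ \ |y/b-y_i|\le\kappa,\ \ |P(x)|\le\delta,\ \ s<1\},\qquad i=1,\dots,d.$$
They are disjoint and have volume of order $h^{d-2}b\delta$. On them $s=|\zeta|^2/2+O(\kappa^2h^2)$. Let $U_\theta$ be the rotation through the angle $\theta$ about the flat $\{y=0,\ s=-\eta\}$.

**Lemma 6.** *There is a constant $k_0$ with the following property. Any points $x_i\in Q_i$, $i=1,\dots,d$, lie on a unit sphere whose centre is $c=c_0+v$, where $|v|\lesssim\beta$ and $|v_s|\lesssim\beta^2$. If $k_0\beta\le|\theta|\le h$, the boxes $U_\theta Q_i$ miss both $B(c,1)$ and $\bigcup_jQ_j$. The simplex $F=\operatorname{conv}(x_1,\dots,x_d)$ satisfies*
$$|F|R_F^2\gtrsim h^{d+2}/\max\{b,h^2\}.$$

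*Proof.* The constants in this proof are uniform for small $\kappa$. With $v_0=-2v_s-|v|^2$, we have
$$|x-c_0-v|^2-1=P(x)-2\langle\zeta,v_\zeta\rangle-2yv_y-v_0-2sv_s.\tag{5}$$

*The centre.* Fix $v_s$ with $|v_s|\le\delta/h^2$, and regard $v_\zeta,v_y,v_0$ as free unknowns. Requiring the right side of (5) to vanish at $x_1,\dots,x_d$ is a linear system. The rescaled points $(\zeta/h,y/b)$ are close to the vertices of a fixed non-degenerate simplex. So the system has a unique solution, continuous in $v_s$, and
$$h|v_\zeta|+b|v_y|+|v_0|\lesssim\delta.\tag{6}$$
It remains to solve $2v_s+v_s^2+v_0+|v_\zeta|^2+v_y^2=0$. By (6) the last three terms are $O(\beta^2)$, whereas $\delta/h^2\ge\beta^2/h$. The intermediate value theorem gives a root with $|v_s|\lesssim\beta^2$.

*The other boxes.* Let $x\in Q_i$ and $x'=(\zeta,y',s')=U_\theta x$, with $|\theta|\le h$. Then $|y'|\lesssim b+\eta|\theta|$ and $|s'|\lesssim h^2$. Since $s+\eta\ge\eta/2$,
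$$P(x')-P(x)=2(1+\eta)\big[(s+\eta)(1-\cos\theta)+y\sin\theta\big]\ge\eta\theta^2/4-Cb|\theta|.$$
By (5) and (6), both $|x'-c|^2-1$ and $P(x')-\delta$ are at least $\eta(\theta^2/4-C\beta|\theta|-C\beta^2)$. This is positive for $|\theta|\ge k_0\beta$ if $k_0$ is large.

*The weight.* The simplex $F$ lies in a rectangular box with $d-2$ sides $O(h)$, one side $O(b)$ and one side $O(h^2)$. Hence $|F|\lesssim h^{d-2}\max\{b,h^2\}$.

The rescaled vertices $(\zeta/h,s/h^2)$ are close to the affinely independent points $(\zeta_i,|\zeta_i|^2/2)$. So the projection of $F$ along the $y$-axis has volume $\gtrsim h^d$. By (2), the $y$-component of $n_F$ is at most $\sqrt2R_F+C\beta$ in absolute value. Therefore $|F|(\sqrt2R_F+C\beta)\gtrsim h^d$. Since $|F|\beta\lesssim\kappa^2h^d$, a small $\kappa$ gives $|F|R_F\gtrsim h^d$. Now use $|F|R_F^2=(|F|R_F)^2/|F|$. ∎

A *row* consists of the $N\asymp h/\beta$ groups $U_\theta Q_1,\dots,U_\theta Q_d$, where $\theta$ runs through the multiples of $k_0\beta$ in $[0,h]$. To place a row at $z\in\partial S$, move the origin to $z-C_3h^2\nu(z)$ and direct the $s$-axis along $\nu(z)$.

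For large $C_3$, the boxes lie in the inside rolling ball at $z$. The centres from Lemma 6 and their rotations satisfy $t(c)\lesssim h$ and $|\pi(c)-z|\lesssim h$. By Lemma 1, the boxes and the caps $B(c,1)\cap S$ all lie in
$$D_z=\{x\in S:\ |x-z|\le C_4h,\ \rho(x)\ge-C_4h^2\},\qquad|D_z|_d\lesssim1/n.$$

Place rows at $J$ points whose sets $D_z$ are disjoint, with $J\lesssim h^{1-d}$. Let $\varphi$ be $1/n$ times the sum of the uniform densities on all the boxes. Then
$$\varphi\lesssim\frac{h^3}{\eta^2\beta^3},\qquad\int\varphi\lesssim\frac{h^3}{\beta}\le h^{1/2},\qquad\int\varphi^p\lesssim h^{3p}\eta^{2-2p}\beta^{2-3p}.\tag{7}$$

**Lemma 7.** *Let $f$ be a density with $f\ge\varphi$, and with $f-\varphi\le1/|S|_d$ on every $D_z$, and suppose $f$ vanishes outside $S$. With probability at least $1-C/J$, for all $n\le n'\le2n$ the exposed facets of $\mathcal X_{n'}$ satisfy*
$$\sum_F|F|R_F^2\gtrsim Jh^{d-1}\cdot\frac{h^4}{\beta\max\{\eta\beta,h^2\}}.\tag{8}$$

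*Proof.* Regard $f$ as a mixture, and label each draw by its box or by the remainder $f-\varphi$. Call a group *successful* if both of the following hold:

- Each of its $d$ labels occurs exactly once among the first $n$ draws, and never among the next $n$.
- Among these $2n$ draws, none from the remainder falls in the set $D_z$ of its row.

This has probability at least $n(n-1)\cdots(n-d+1)\,n^{-d}(1-C/n)^{2n}\gtrsim1$. By Lemma 6, a successful group yields an exposed facet for every $n'$ in the range.

Let $Y$ count the successful groups, so that $\mathbb EY\gtrsim JN$. Adding or deleting a draw changes $Y$ by at most $1$ if it has a box label, by at most $N$ if it is another draw in $\bigcup D_z$, and otherwise not at all. The Efron–Stein inequality gives $\operatorname{Var}Y\lesssim JN+JN^2$. Chebyshev's inequality finishes the proof. ∎

#### 5.2.2 Proof of Theorem 1

Fix $z_\infty\in\partial S$. For $j\ge j_0$, choose $z_j\in\partial S$ at distance $1/j$ from $z_\infty$. The balls $B(z_j,j^{-2}/10)$ are disjoint. In the $j$th ball, carry out the construction with
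$$n_j=2^j,\qquad h_j=n_j^{-1/(d+1)},\qquad\eta=1,\qquad\beta=h_j^2j^{-2d},\qquad J_j\asymp(j^{-2}/h_j)^{d-1},$$
keeping all the sets $D_z$ inside that ball. Call the resulting function $\varphi_j$.

By (7), $\int\varphi_j^p\lesssim h_j^{4-3p}j^{2d(3p-2)}$, which is summable for $p<4/3$. For large $j_0$, the density
$$f=\sum_j\varphi_j+\Big(1-\sum_j\int\varphi_j\Big)\frac{\mathbf 1_S}{|S|_d}$$
is admissible and lies in these $L^p$ spaces. It is bounded away from $z_\infty$.

At scale $j$, the right side of (8) is of order $j^2$. Also $\sum_j1/J_j<\infty$ and $R_F\le1$. By the Borel–Cantelli lemma, almost surely for all large $j$, we have $A_1(\mathcal X_n)\gtrsim j^2$ whenever $2^j\le n\le2^{j+1}$. ∎

#### 5.2.3 Proof of the lower bounds in Theorems 2 and 3

Take $J\asymp h^{1-d}$ and $f=\varphi+(1-\int\varphi)\mathbf 1_S/|S|_d$. This is admissible by (7). For Theorem 2, choose the parameters as follows.

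| Range | $\beta$ | $\eta$ |
|---|---|---|
| $1\le p\le4/3$ | $h^2$ | $1$ |
| $4/3<p<2$ | $h^{4/p-1}$ | $h^2/\beta$ |
| $2\le p<\infty$ | $h^{3p/(3p-2)}$ | $1$ |

In each case (7) gives $\|f\|_p\lesssim1$, and the right side of (8) is of order $h^{\gamma(p)}$. Since $\gamma(p)<2$, (4) applies.

For Theorem 3, take $\eta=1$ and $\beta=\max\{C_5hM^{-1/3},h^2\}$. Choose first $C_5$ and then $M_0$ large. Then $\beta\le\kappa h$, and (7) gives $f\le M$. The right side of (8) is of order $\min\{1,M^{2/3}h^2\}$. For large $M_0$ and $n_0$, (4) applies again. ∎

### 5.3 Proof of the upper bounds in Theorem 2

**Sketch of the proof.** We charge each triangle of large circumradius to its obtuse vertex, then apply Hölder's inequality and Lemma 5. A count based on planarity is not available, because a union of unit balls can have quadratically many vertices (Brönnimann and Devillers (1999)). Lemma 8 replaces such a count, except for very degenerate triangles, which we treat separately.

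Here $d=3$. Call a pair *flat* if $R_F\ge10\operatorname{diam}F$. All angles of $F$ then have sine at most $1/20$, so one of them is obtuse. Its vertex is the *apex*.

**Lemma 8.** *For $x\in\mathcal X$ and $\lambda>0$, at most $C(1+\bar t/\lambda)$ flat pairs have apex $x$ and $\lambda_F\ge\lambda$.*

*Proof.* Let $(F,c)$ be such a pair, with circumcentre $o$ and other vertices $a_+,a_-$. Put $w=(x-o)/R_F$, and let $e$ be a unit vector parallel to $F$ and orthogonal to $w$. The vectors
$$e,\qquad u=c-x=-R_Fw+\lambda_Fn_F,\qquad m=\lambda_Fw+R_Fn_F$$
are orthonormal. The directions of $a_\pm-x$ are $\pm e\cos\psi_\pm-w\sin\psi_\pm$, with acute angles satisfying $0<\sin\psi_\pm\le1/20$.

Let $c+v$ be the centre of another such pair. Then $v\neq0$ by general position, and $|v|\lesssim\bar t$ by Lemma 1. Its ball is empty and passes through $x$, so
$$\langle v,a_\pm-x\rangle\le0,\qquad\langle v,u\rangle=-|v|^2/2 .$$
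The two inequalities give $\langle v,w\rangle\ge0$ and $|\langle v,e\rangle|\le|v|/19$. Hence $|\langle v,m\rangle|\ge0.99|v|$. Moreover,
$$0\le\langle v,w\rangle=\lambda_F\langle v,m\rangle+R_F|v|^2/2 .$$
If $|v|\le\lambda$, this gives $\langle v,m\rangle\ge-|v|/2$, and so $\langle v,m\rangle\ge0.99|v|$.

Thus each centre sees all the others within $9^\circ$ of a line, and sees those at distance at most $\lambda$ within $9^\circ$ of a half-line. By the first property, all differences of centres are within $27^\circ$ of one fixed line. Projection onto this line shrinks their distances by a factor of at most $2$. By the second property, no three centres have mutual distances at most $\lambda$, since all angles of their triangle would be at most $18^\circ$. The projections lie in an interval of length $O(\bar t)$, and the bound follows. ∎

*Proof of parts 2 and 3 of Theorem 2.* Part 2 is trivial for $p\le4/3$. So let $p\ge4/3$ and $q=p/(p-1)\in(1,4]$. Then $\gamma(p)$ equals $4/q-1$ for $q\ge2$, and $2(4-q)/(q+2)$ for $q\le2$. Recall that $n=h^{-4}$.

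If $g(x)\ge0$ is a score computed from $\mathcal X_{n-1}\cup\{x\}$, exchangeability and Hölder's inequality give
$$\mathbb E\sum_{x\in\mathcal X_n}g(x)=n\,\mathbb E\int gf\le n\|f\|_p\Big(\mathbb E\int_Sg^q\Big)^{1/q}.\tag{9}$$

Let $x$ be any vertex of a pair $(F,c)$, let $\sigma$ be the opposite side, and let $\ell,\ell'\lesssim t$ be the other two side lengths. We have $|F|R_F=|\sigma|\ell\ell'/4$. Computing the volume of $\operatorname{conv}(F,c)$ in two ways gives $2|F|\lambda_F=|\sigma|\lambda_\sigma\xi(x,c)$, and here $\lambda_\sigma\ge1/2$. Consequently,
$$|F|R_F^2\lesssim|\sigma|\,t^2R_F,\qquad\xi(x,c)\lesssim t^2\lambda_F/R_F .$$
Apply Lemma 5 with $k=2$, and then Lemmas 3 and 2. For each $a\ge1$,
$$\mathbb E\int_S\ \sum_{\substack{(F,c):\ x\text{ a vertex of }F\\ \theta<R_F\le2\theta,\ \lambda_F\le\lambda}}\big(|F|R_F^2\big)^a\,dx\ \lesssim\ \theta^{a-2}\lambda^2\,\mathbb E\sum_\sigma|\sigma|\int_{\sigma^*}t^{3a+4}\ \lesssim\ \theta^{a-2}\lambda^2h^{3a+4}.\tag{10}$$

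Put $\theta_*=h^{(4-q)/(q+2)}$ if $q<2$, and $\theta_*=h$ otherwise. By Lemma 3, the pairs that are not flat or have $R_F\le\theta_*$ have expected total weight $\lesssim h^2+\theta_*^2$. We divide the other pairs into three classes. Below, $\Lambda$ denotes a fixed power of $\ln n$.

**(a) Pairs with $\lambda_F>\bar h$.** Let $g(x)$ be the total weight of those with apex $x$. By Lemma 8 it has a bounded number of terms. Summing (10) over dyadic $\theta\in[\theta_*,1]$, with $a=q$ and $\lambda=1$, gives
$$\mathbb E\int_Sg^q\lesssim h^{3q+4}\sum_\theta\theta^{q-2}.$$
By (9), the expected total weight is at most
$$C\|f\|_p\,h^{4/q-1}\times\begin{cases}1,&q>2,\\ \sqrt{\ln n},&q=2,\\ \theta_*^{1-2/q},&q<2.\end{cases}\tag{11}$$
This is the order claimed in part 2.

**(b) Pairs with $\lambda_F\le\bar h$, keeping only $\lambda_F>h^{5/2}$ when $q\ge3$.** Here $R_F>1/2$. Consider the dyadic class $\lambda/2<\lambda_F\le\lambda$, and again let $g(x)$ be its weight at the apex $x$. Lemma 8 gives $g\lesssim\bar h^4/\lambda$, and (10) gives $\mathbb E\int_Sg\lesssim\lambda^2h^7$. By (9), the expected weight of the class is
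$$\lesssim h^{-4}(\lambda^2h^7)^{1/q}(\bar h^4/\lambda)^{1-1/q}\lesssim\Lambda\,h^{3/q}\lambda^{3/q-1}.$$
The sum over $\lambda$ is $\lesssim\Lambda h^{6/q-1}$ if $q<3$, and $\lesssim\Lambda h^{21/(2q)-5/2}$ if $3\le q\le4$. In each case the exponent is strictly larger than $\gamma(p)$.

**(c) Pairs with $\lambda_F\le h^{5/2}$, when $3\le q\le4$.** Let $W$ be their total weight. Now let $g(x)$ be the weight of those having $x$ as any vertex, and put $Z=\sum_xg(x)^{1/q}$. By (9), applied to $g^{1/q}$, and by (10),
$$\mathbb EZ\lesssim h^{-4+12/q}.$$

List the sample as $x_1,x_2,\dots$ in decreasing order of $g$, so that $g(x_k)\le(Z/k)^q$. Assign each pair to its last vertex in this list. A triangle assigned to $x_k$ corresponds to an edge of the Voronoi cell of $x_k$ in $\{x_1,\dots,x_k\}$. This cell is a three-dimensional convex polyhedron with fewer than $k$ faces, so it has $O(k)$ edges. Each weight is $O(\bar h^3)$. Therefore
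$$W\le\sum_k\min\{(Z/k)^q,\ Ck\bar h^3\}\lesssim\bar h^3\,(Z^q/\bar h^3)^{2/(q+1)}.$$
Since $(q+1)/(2q)\le1$,
$$\mathbb E\min\{1,W\}\le\mathbb E\,W^{(q+1)/(2q)}\lesssim\bar h^{3(q-1)/(2q)}\,\mathbb EZ\lesssim\Lambda h^{21/(2q)-5/2}.$$
With (3), this proves part 2.

For part 3, take $q=4$. All contributions except (a) tend to zero. In (a), split $f=f\mathbf 1_{\{f\le M\}}+f\mathbf 1_{\{f>M\}}$ in the integral in (9). The moment bounds for $g$ use only admissibility. We may therefore use the exponent $q=3$ for the first piece and $q=4$ for the second. As in (11), the expected weight is
$$\lesssim Mh^{1/3}+\|f\mathbf 1_{\{f>M\}}\|_{4/3}.$$
Let $n\to\infty$ and then $M\to\infty$. ∎

### 5.4 Proof of Theorems 3 and 4

#### 5.4.1 A slicing lemma

Let $D(c)=d(c,\mathcal X)$. For a $(d-1)$-simplex $F$, let $V_F$ be the set of points whose nearest points in $\mathcal X$ are exactly the vertices of $F$. It is an interval orthogonal to $F$. Given $0<\alpha_1<\alpha_2<r$, $z\in\partial S$ and a small $s>0$, put
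$$\Gamma_z=\{c:\ \alpha_1\le D(c)\le\alpha_2,\ \ D(c)-d(c,S)\le s^2,\ \ |\pi(c)-z|\le s\}.$$

**Lemma 9.** $\ \sum_F|F|R_F^2\,|V_F\cap\Gamma_z|_1\lesssim s^{d+1}$.

*Proof.* Use orthonormal coordinates with origin $z$ and $e_d=\nu(z)$. Apply Lemma 1 to balls of radius $D(c)$. It shows that every $F$ contributing to the sum lies in the box $[-Cs,Cs]^{d-1}\times[-Cs^2,Cs^2]$. Also $\Gamma_z\subset[-Cs,Cs]^{d-1}\times[-C,C]$.

If $c\in V_F$ and $c'\in V_{F'}$, then $\langle x-x',c-c'\rangle\ge0$ for all $x\in F$ and $x'\in F'$. So, if $F\ne F'$ and $c,c'$ have the same $i$th coordinate, the projections of $F$ and $F'$ along $e_i$ have disjoint interiors. The projection of $F$ has volume $|F||\langle n_F,e_i\rangle|$.

Sum these volumes over the sets $V_F\cap\Gamma_z$ that meet a given hyperplane orthogonal to $e_i$, and integrate over the hyperplanes. This gives
$$\sum_F|F|\,\langle n_F,e_i\rangle^2\,|V_F\cap\Gamma_z|_1\lesssim\begin{cases}s^{d}\cdot s,&i<d,\\ s^{d-1},&i=d.\end{cases}$$
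For a vertex $x$ of $F$ and $c\in V_F\cap\Gamma_z$, the sine of the angle between $n_F$ and $c-x$ is $R_F/D(c)$. The angle between $c-x$ and $e_d$ is $O(s)$. Hence $R_F^2\lesssim\sum_{i<d}\langle n_F,e_i\rangle^2+s^2\langle n_F,e_d\rangle^2$, which proves the lemma. ∎

#### 5.4.2 Proof of Theorem 3

**Part 1.** Only the upper bound remains. We may assume $\tau:=M^{1/3}h\le1$. We show by induction on $k\le d-1$ that, for every $j\ge0$ and all sample sizes between $n-d+k$ and $n$,
$$\mathbb E\sum_{\dim\sigma=k}|\sigma|\int_{\sigma^*}t^j\lesssim h^j.\tag{12}$$
Lemmas 2 and 3 handle $k=0$, and all simplices with $R_\sigma\le1/2$.

Let $\sigma$ have vertices $x_0,\dots,x_k$, barycentric coordinates $\mu_i$ and circumcentre $o$. Then
$$o-x_0=\tfrac12\sum_i|x_i-x_0|^2\,\nabla\mu_i ,$$
and $1/|\nabla\mu_i|$ is the height of $x_i$ over the opposite face. So if $R_\sigma>\theta$ and $c\in\sigma^*$, some vertex has height at most $b=Ct(c)^2/\theta$ over its opposite face $\sigma'$. For this vertex, $\xi\le b$ and $|\sigma|\le b|\sigma'|$.

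Exchangeability, the bound $f\le M$, Lemma 5 and the induction hypothesis now give, with $m=d-k$,
$$\mathbb E\sum_{R_\sigma>\theta}|\sigma|\int_{\sigma^*}t^j\lesssim nM\theta^{-m-2}h^{j+2m+k+3}=M(h/\theta)^{m+2}h^j .$$
Since $m\ge1$ and $Mh^3\le1$, the choice $\theta=1/2$ proves (12).

For $k=d-1$ and $j=0$ we obtain $\mathbb E\sum_{(F,c):R_F>\theta}|F|\lesssim\min\{1,(\tau/\theta)^3\}$. Thus
$$\mathbb E\,\Xi\lesssim\int_0^1\theta\min\{1,(\tau/\theta)^3\}\,d\theta\lesssim\tau^2,$$
and (3) concludes the proof.

**Part 2.** We may assume $p<\infty$, so that $1<q=p/(p-1)<5/2$. Fix $\theta\in(0,1/2)$. By Lemma 3, pairs with $R_F\le\theta$ have total weight $O(\theta^2)$. By (3), it suffices to show that the expected weight of the other pairs tends to zero. From now on constants may depend on $\theta$ and $f$.

Take a maximal $\bar h$-separated subset of $\partial S$, and assign each pair $(F,c)$ to a point $z$ of it nearest to $\pi(c)$. Let $\phi_z$ be the $L^p$ norm of $f$ on $B(z,C\bar h)$, so that $\sum_z\phi_z^p\lesssim1$. For a small constant $\kappa'$, put
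$$b=b_z=\min\{\bar h,\ \kappa'(n\phi_z)^{-q/3}\,\bar h^{-(d-2)/3}\}.$$

Let $x_1$ be a vertex of $F$, and put $P(x)=|x-c|^2-1$ and $H(x)=\langle x-x_1,n_F\rangle$. The open ball centred at $c+un_F$ whose boundary passes through the vertices of $F$ is $B_u=\{P<2uH\}$. For $0\le u\le b$ its depth is $O(\bar h^2)$, because $|\cdot-x_1|-\rho$ has a Lipschitz gradient, of size $O(\bar h)$ at $c$. Define
$$G=\{x\in S\cap B_b:\ P(x)\ge0,\ H(x)\le b\}.$$

By Lemma 1, $G\subset B(z,C\bar h)$. On $G$ we have $0<H\le b$ and $0\le P<2b^2$. Throughout $B(z,C\bar h)$, the gradient of $P/2$ is $c-x_1+O(\bar h)$, and the angle between $c-x_1$ and $n_F$ has sine $R_F>\theta$. So $P$, $H$ and $d-2$ linear coordinates form a bi-Lipschitz chart, and $|G|_d\lesssim\bar h^{d-2}b^3$. Hölder's inequality gives $n\int_Gf\le1/4$ for small $\kappa'$, and also $\int_{B_0}f\le1/2$.

Condition on the vertices of $F$ and on $B_0$ being empty. Then $G$ contains no sample point with probability at least $1/2$. At the cost of a factor $2$ in expectation, we may therefore count only the pairs for which this happens. They are of two kinds.

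- *The ball $B_b$ is empty.* Then $V_F$ contains the segment from $c$ to $c+bn_F$, except possibly its endpoint. Lemma 9, with $s=C\bar h$, bounds the weight of these pairs at $z$ by $C\bar h^{d+1}/b$.
- *The ball $B_b$ is not empty.* As $u$ increases, $\partial B_u$ meets a first new sample point $x$. Since $x\notin G$, we have $H(x)>b$. So $\operatorname{conv}(F,x)$ is a Delaunay simplex of volume at least $|F|b/d$. These simplices lie in a box of volume $O(\bar h^{d+1})$ about $z$, and each is used at most $d+1$ times. The same bound follows.

There are $O(\bar h^{1-d})$ points $z$, and $q/3<p$. By Hölder's inequality, the expected weight is at most
$$C\sum_z\frac{\bar h^{d+1}}{b_z}\lesssim\bar h+\bar h^{\,d+1+(d-2)/3}\,n^{q/3}\,\bar h^{-(d-1)(1-q/(3p))}\lesssim\bar h+(\ln n)^Ch^{(5-2q)/3}.$$
This tends to zero. ∎

#### 5.4.3 Proof of Theorem 4

Let $\Xi_\alpha$ be the sum of $|F|R_F^2$ over all $F$ and all $c\in V_F$ with $D(c)=\alpha$. For all but finitely many $\alpha\in[\alpha_1,\alpha_2]$, Lemma 4 applies after rescaling, with a cutoff of order $\sqrt\varepsilon$. It gives
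$$\big|A_\alpha(\mathcal X)-|\partial S|_{d-1}\big|\lesssim\Xi_\alpha+\varepsilon.$$
Since $D$ is $1$-Lipschitz,
$$\int_{\alpha_1}^{\alpha_2}\Xi_\alpha\,d\alpha\le\sum_F|F|R_F^2\,\big|V_F\cap\{\alpha_1\le D\le\alpha_2\}\big|_1 .$$
Take $s=\sqrt\varepsilon$. By hypothesis, $\{\alpha_1\le D\le\alpha_2\}$ is covered by $O(s^{1-d})$ sets $\Gamma_z$. Lemma 9 bounds the right side by $Cs^2=C\varepsilon$. ∎
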